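\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\schw}{\Longrightarrow}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{Efficient estimation of the memory of fractional stable motions with known and unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study efficient inference for the memory parameter $d=H-1/\alpha$ of the linear fractional stable motion, observed at high or low frequency. For $d\neq0$ we identify the exact local minimax risk at the rate $n^{1/\alpha}$. We construct an estimator that attains it for the absolute error without knowledge of the other parameters, together with asymptotically exact confidence intervals. In the high frequency setting we then multiply the kernel by an unknown $\beta$-H\"older function. The parametric rate survives if and only if $\beta\geq1/\alpha$, and the minimax rate is $n^\beta$ when $1/2<\beta<\min\{1,1/\alpha\}$. If $\alpha>1$ and $\beta>1/\alpha$, even the minimax constant is unchanged and the same estimator remains efficient.
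\end{abstract}

\section{Introduction}\label{sec1}

For the fractional Brownian motion, sharp efficiency results are known both at low frequency \cite{D} and at high frequency \cite{BF}. Its best known heavy tailed relative is the linear fractional stable motion
\begin{equation}\label{lfsm}
X_t=\int_\R\big\{(t-s)_+^{d}-(-s)_+^{d}\big\}\,dL_s,\qquad d:=H-1/\alpha .
\end{equation}
Here $L$ is a symmetric $\alpha$-stable L\'evy motion with scale $\sigma>0$, $\alpha\in(0,2)$, $H\in(0,1)$, and $x_+^d=0$ for $x\leq0$. The memory parameter $d$ determines the nature of the process: the paths are continuous if $d>0$ and locally unbounded if $d<0$, while $X=L$ if $d=0$.

After partial results such as \cite{AH,BLP,DI}, Mazur, Otryakhin and Podolskij \cite{MOP} obtained asymptotically normal estimators of the whole vector $(\sigma,\alpha,H)$. They also indicated that their high frequency method extends to kernels $x^df(x)$ with unknown $f$. Minimal contrast estimators followed in \cite{LP1,LP2}, and estimating equations for sums of such processes in \cite{MP}. None of these estimators converges faster than $\sqrt n$. The question of optimality is raised in \cite{LP2}, and the lack of a lower bound is recorded in \cite{MP}.

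Faster rates are familiar from discrete time models with infinite variance; see \cite{DKL} for autoregressions and \cite{KT} for fractional ARIMA. The closest precursor of our work is \cite{ACD}, where the log-likelihood of a stable autoregression, localised at rate $n^{1/\alpha}$, converges to a sum over the largest innovations. We take from these papers the principle that a few large shocks carry the information. Their proofs recover the innovations by filtering. This is impossible for \eqref{lfsm}, since each sampling interval contains infinitely many jumps at unobserved times.

Our aim is to go beyond rates of convergence and to determine the best possible accuracy for $d$, with known and with unknown kernel. For $d\neq0$ we find the exact local minimax risk (Theorem \ref{thbound}) and an estimator that attains it (Theorem \ref{thest}). Its error is of order $n^{-1/\alpha}$, whereas the limit theorems of \cite{MOP} give at best $n^{-1/2}$. For kernels $x^df(x)$ we show that $1/\alpha$ is exactly the smoothness of $f$ needed to keep this rate (Theorem \ref{thrate}). Above this threshold, and for $\alpha>1$, not knowing $f$ costs nothing at all (Theorem \ref{thadapt}). The condition $\alpha>1$ holds throughout the continuous case $d>0$.

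Section \ref{sec2} fixes the notation, recalls earlier results and states a limit theorem for the likelihood, which is our main tool. Section \ref{sec3} treats the parametric model and Section \ref{sec4} the semi-parametric one. Section \ref{sec5} contains the proofs.

\section{First properties and asymptotics of the likelihood}\label{sec2}

\subsection{Increments and jump profiles}

We use the parameter $\theta=(\sigma,\alpha,d)$ and the sets
\[
\Theta=\{\sigma>0,\ 0<\alpha<2,\ -1/\alpha<d<1-1/\alpha\},\qquad\Theta_*=\Theta\cap\{d\neq0\}.
\]
Note that $d<1/2$. We have $\E[e^{itL_1}]=e^{-\sigma^\alpha|t|^\alpha}$, and the L\'evy measure of $L$ is $\nu(dx)=c_\alpha\sigma^\alpha|x|^{-1-\alpha}dx$. The increments
\[
Y_i=X_i-X_{i-1}=\int_\R h_d(i-s)\,dL_s,\qquad h_d(y):=y_+^d-(y-1)_+^d,
\]
form a stationary sequence $Y$, whose law on $\R^\Z$ is denoted by $\mu$. At low frequency we observe $Y_1,\dots,Y_n$. At high frequency we observe $X_{i/n}-X_{(i-1)/n}$, $1\leq i\leq n$. After multiplication by $n^H$ these have the same joint law.

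We write a jump time of $L$ as $s=c-v$, with \emph{cell} $c\in\Z$ and \emph{phase} $v\in(0,1)$. Phases also appear in the limit theory of \cite{BLP}. A jump of size $x$ adds $x\,\tau_c\h_{d,v}$ to $Y$, where
\[
\h_{d,v}:=(h_d(l+v))_{l\in\Z},\qquad(\tau_cy)(i):=y(i-c).
\]
We set $w(v)=\max_l|h_d(l+v)|$. Since $|h_d|$ is strictly decreasing or zero on $(1,\infty)$, the maximum is attained only at $l\in\{0,1\}$. Moreover, $\int_0^1w(v)^\alpha dv<\infty$.

Let $\h'_{d,v}=\partial_v\h_{d,v}$ and $\dot\h_{d,v}=\partial_d\h_{d,v}$. The partial sums of $\h_{d,v},\h'_{d,v},\dot\h_{d,v}$ up to $l\geq0$ are
\[
(l+v)^d,\qquad d(l+v)^{d-1},\qquad(l+v)^d\log(l+v).
\]
A non-trivial linear combination of $1$ and $1/y$ has at most one positive zero. Hence, for $d\neq0$, we can define $p_{d,v}$ as the projection of $\R^\Z$ onto $\{y(0)=y(1)=0\}$ along the span of $\h_{d,v}$ and $\h'_{d,v}$. For $d=0$ we let $p_{0,v}$ set the coordinate $y(0)$ to zero. In both cases we put
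\[
\gamma_{d,v}:=p_{d,v}\dot\h_{d,v}.
\]
A non-trivial combination of $1$, $1/y$ and $\log y$ has at most two positive zeros, so $\gamma_{d,v}(2)\neq0$ when $d\neq0$.

\subsection{Review of earlier results}

The following statement summarises the result that we improve.

\begin{theo}[{\cite[Theorems 3.1, 4.1 and 4.5]{MOP}}]\label{thMOP}
Let $1/\alpha\notin\N$. There are estimators of $(\sigma,\alpha,H)$ that are jointly asymptotically normal, with rates $(\sqrt n,\sqrt n,\sqrt n)$ at low frequency and $(\sqrt n/\log n,\sqrt n/\log n,\sqrt n)$ at high frequency.
\end{theo}

We also need some standard facts on statistical experiments; see \cite{LC,S}. Let $(P_u)_{u\in I}$ be finitely many finite measures and let $\lambda_u>0$ be weights with sum one. The \emph{Hellinger transform} is $\HH(P_u)=\int\prod_{u\in I}(dP_u)^{\lambda_u}$. It is uniformly continuous in total variation on bounded sets of measures. For probability measures it has the following properties.
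\begin{itemize}
\item[(H1)] It does not decrease when the same map is applied to all $P_u$, and it is multiplicative over products. If a part of the observation has the same law for all $u$, it equals the expected transform of the conditional laws given that part.
\item[(H2)] Along increasing $\sigma$-fields it converges to its value on the generated $\sigma$-field. On Euclidean spaces it is therefore upper semicontinuous under weak convergence (use finite partitions into continuity sets).
\item[(H3)] Experiments converge weakly if and only if all Hellinger transforms converge. In that case the Bayes risks for finitely supported priors and bounded losses converge. If the limit measures are mutually equivalent, the likelihood ratios converge jointly in law.
\end{itemize}

\subsection{A weak limit theorem for the local experiments}

Fix $\theta\in\Theta$. Let $(v_j,x_j)_{j\geq1}$ be a Poisson process on $(0,1)\times\R$ with intensity $dv\,\nu(dx)$, ordered by decreasing $|x_j|w(v_j)$. Let $B_1,B_2,\dots$ be independent sequences with law $\mu$, independent of this process. For $u\in\R$ we set
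\[
Z_j=p_{d,v_j}B_j+u\,x_j\gamma_{d,v_j}.
\]
We denote by $Q_u$ the law of $(v_j,x_j,Z_j)_{j\geq1}$ if $d\neq0$, and the law of $(x_j,Z_j)_{j\geq1}$ if $d=0$. Let $P_{n,u}$ be the law of the observations under $(\sigma,\alpha,d+un^{-1/\alpha})$.

\begin{theo}\label{thlim}
Let $\theta\in\Theta$. At low and at high frequency the experiments $(P_{n,u})_u$ converge weakly to $(Q_u)_{u\in\R}$, and the measures $Q_u$ are mutually equivalent. If $d\neq0$, there is a constant $\mathfrak c\in(0,\infty)$ such that
\begin{equation}\label{aff}
\int\sqrt{dQ_u\,dQ_{u'}}=\exp(-\mathfrak c|u-u'|^\alpha).
\end{equation}
\end{theo}

Thus each large jump is seen against an independent copy of the increment process. The projection $p_{d,v}$ removes the information that is spent on the unknown size and time of the jump. At $d=0$ the time of a jump within its cell cannot be recovered, and the phase becomes a latent variable.

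\section{Statistical inference in the parametric case}\label{sec3}

\subsection{The efficiency bound}

From now on $\theta\in\Theta_*$. We define
\[
\zeta=\frac{(p_{d,v_1}B_1)(2)}{x_1\gamma_{d,v_1}(2)},\qquad A_j=p_{d,v_j}B_j-\zeta x_j\gamma_{d,v_j},\qquad A=(v_j,x_j,A_j)_{j\geq1}.
\]
Since $Z_j=A_j+(u+\zeta)x_j\gamma_{d,v_j}$ and $A_1(2)=0$, an observation from $Q_u$ is equivalent to the pair $(u+\zeta,A)$. Let $\Pi$ be the conditional law of $\zeta$ given $A$. We will see that $\Pi$ is almost surely equivalent to the Lebesgue measure.

A \emph{loss} is an even continuous function $\ell:\R\to[0,\infty)$ that is non-decreasing on $[0,\infty)$. Following Pitman \cite{P}, we set
\[
R_\theta(\ell)=\E\Big[\inf_{t\in\R}\int\ell(s-t)\,\Pi(ds)\Big],\qquad T=\zeta-\operatorname{median}(\Pi).
\]
By scaling, neither $R_\theta(\ell)$ nor the law of $T$ depends on $\sigma$.

\begin{theo}\label{thbound}
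Let $\theta\in\Theta_*$ and let $\ell$ be a bounded loss. Let $\mathcal U_n\subset\Theta$ have diameter $o(1/\log n)$. Assume that, for each $c>0$ and all large $n$, it contains $\{(\sigma,\alpha,d+un^{-1/\alpha}):|u|\leq c\}$. Then, at low and at high frequency,
\begin{equation}\label{minimax}
\lim_{n\to\infty}\ \inf_{\bar d_n}\ \sup_{\theta'\in\mathcal U_n}\E_{\theta'}\Big[\ell\big(n^{1/\alpha}(\bar d_n-d')\big)\Big]=R_\theta(\ell),
\end{equation}
where the infimum runs over all, possibly randomised, estimators.
\end{theo}

\subsection{An efficient estimator}\label{secest}

We fix $m\geq2$ and proceed in four steps. If some quantity is undefined, the resulting estimator is set to $0$; the probability of this event tends to zero.

\medskip\noindent\emph{Step 1 (large jumps).} For $j=1,\dots,m$ let $i_j$ maximise $|Y_i|$ over those $1\leq i\leq n$ at distance more than $\sqrt n$ from $i_1,\dots,i_{j-1}$. Put $\widehat c_j=i_j-1$ if $|Y_{i_j-1}|>|Y_{i_j}|/\log n$, and $\widehat c_j=i_j$ otherwise. Let $W_j=(Y_{\widehat c_j+l})_{|l|\leq m}$.

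\medskip\noindent\emph{Step 2 (preliminary estimator of $d$).} Let $S_l=Y_{\widehat c_1}+\dots+Y_{\widehat c_1+l}$ and let $\Delta$ be the forward difference. For $k\geq1$ put
\[
\lambda_k(v):=\Delta^k\log v=(-1)^{k-1}\int_0^\infty e^{-tv}(1-e^{-t})^k\,\frac{dt}t .
\]
We define $\widetilde d_k$ through the equations
\begin{equation}\label{pilot}
\Delta^k\log|S_l|=\widetilde d_k\,\lambda_k(\widetilde v+l),\qquad l=0,1.
\end{equation}
As $|\lambda_k|$ is the Laplace transform of a non-degenerate measure, $(\log|\lambda_k|)''>0$. Hence $\lambda_k(v+1)/\lambda_k(v)$ has a positive derivative, and $(d,v)\mapsto(d\lambda_k(v),d\lambda_k(v+1))$ is a diffeomorphism from $(\R\setminus\{0\})\times(0,\infty)$ onto an open set. In this section we only use $\widetilde d:=\widetilde d_1$.

\medskip\noindent\emph{Step 3 (residuals and other parameters).} Let $(\widehat X_j,\widehat v_j)\in\R\times(0,1)$ solve $W_j(l)=\widehat X_jh_{\widetilde d}(l+\widehat v_j)$ for $l=0,1$, and set
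\begin{equation}\label{resid}
R_j(l)=W_j(l)-\widehat X_jh_{\widetilde d}(l+\widehat v_j),\qquad|l|\leq m.
\end{equation}
For $\sigma$ and $\alpha$ we use a scale free version of the characteristic function method of \cite{MOP}. Let $\widehat s$ be the sample median of the $|Y_i|$ and $\varphi_n(t)=n^{-1}\sum_{i\leq n}\cos(tY_i/\widehat s)$. We put
\[
\widehat\alpha=\log_2\frac{\log\varphi_n(2)}{\log\varphi_n(1)},\qquad
\widehat\sigma=\frac{\widehat s\,(-\log\varphi_n(1))^{1/\widehat\alpha}}{\|h_{\widetilde d}\|_{L^{\widehat\alpha}}},\qquad
\widehat\theta=(\widehat\sigma,\widehat\alpha,\widetilde d).
\]

\medskip\noindent\emph{Step 4 (correction).} Let $\psi_{\theta,v}$ be the joint density of $(p_{d,v}B_1)(l)$, $|l|\leq m$, $l\neq0,1$, under $\theta$. We define a probability measure by
\begin{equation}\label{post}
\widehat\Pi_{n,m}(dt)\ \propto\ \prod_{j=1}^m\psi_{\widehat\theta,\widehat v_j}\big(R_j+t\widehat X_j\gamma_{\widetilde d,\widehat v_j}\big)\,dt .
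\end{equation}
With $\widehat q_a$ its $a$-quantile, the estimator and the confidence interval are
\[
\widehat d_{n,m}=\widetilde d-\widehat q_{1/2},\qquad J_{n,m}(a)=\big[\widetilde d-\widehat q_{1-a/2},\ \widetilde d-\widehat q_{a/2}\big].
\]
Both are unchanged when the data are multiplied by a positive constant. They can therefore be computed from the raw high frequency increments, without knowing $H$.

\begin{theo}\label{thest}
There is a sequence $m_n\to\infty$, not depending on the parameter, such that $\widehat d_n:=\widehat d_{n,m_n}$ has the following properties for every $\theta\in\Theta_*$, at low and at high frequency.

\noindent(i) (Limit law) Under any $\theta_n=(\sigma_n,\alpha_n,d_n)$ with $|\theta_n-\theta|\leq n^{-1/4}$, and for $a\in(0,1)$,
\[
n^{1/\alpha}(\widehat d_n-d_n)\schw T,\qquad\PP\big(d_n\in J_{n,m_n}(a)\big)\to1-a .
\]
(ii) (Efficiency) With $\ell_b(t)=\min\{|t|,b\}$,
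\[
\lim_{b\to\infty}\lim_{n\to\infty}\sup_{|\theta'-\theta|\leq n^{-1/4}}\E_{\theta'}\Big[\ell_b\big(n^{1/\alpha}(\widehat d_n-d')\big)\Big]=\E|T|=\lim_{b\to\infty}R_\theta(\ell_b).
\]
(iii) (Tails) There are $c,C>0$ with $\frac14e^{-Cr^\alpha}\leq\PP(|T|>r)\leq3e^{-cr^\alpha}$ for all $r>0$.
\end{theo}

By part (iii), the efficient limit has moments of all orders, although the data have infinite variance.

\begin{rem}
Theorem \ref{thest} upgrades Theorem \ref{thMOP} without any loss in its rates. Keep the estimators of $\sigma$ and $H$ from \cite{MOP}, call the latter $\widehat H$, and estimate $\alpha$ by $\alpha^*=1/(\widehat H-\widehat d_n)$. Then $\sqrt n(\alpha^*-\alpha)=-\alpha^2\sqrt n(\widehat H-H)+o_\PP(1)$ at both frequencies. The new triple is again asymptotically normal, and its memory parameter $\widehat H-1/\alpha^*$ is now efficient. \qed
\end{rem}

\section{Statistical inference in the semi-parametric case}\label{sec4}

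We now observe, at times $i/n$ with $0\leq i\leq n$, the process
\begin{equation}\label{semi}
X_t=\int_\R\{g(t-s)-g(-s)\}\,dL_s,\qquad g(x)=x_+^df(x),\quad f(0)=1,
\end{equation}
with unknown $f$; compare \cite{BLP} and \cite[Remark 3.3]{MOP}. We assume that $g$ is locally Lipschitz on $(0,\infty)$ and that, for some $M,b>0$,
\begin{equation}\label{adm}
|g'(x)|\leq Mx^{d-1}\quad\text{for a.e. }x>0,\qquad|f(x)-1|\leq Mx^b\quad\text{for }x\in[0,1].
\end{equation}
Let $\beta>0$ and $k=\lceil\beta\rceil$. We denote by $\mathcal G(d,\beta,M)$ the class of kernels that satisfy the first bound in \eqref{adm} and
\[
\max_{0\leq j<k}|f^{(j)}(x)|\leq M,\qquad|f^{(k-1)}(x)-f^{(k-1)}(y)|\leq M|x-y|^{\beta-k+1},\qquad x,y\in[0,1].
\]
The second bound in \eqref{adm} then holds with $b=\min\{\beta,1\}$. We always take $M>\max\{1,|d|\}$, so that the class contains \eqref{lfsm}. For large $M$ it also contains the tempered kernel with $f(x)=e^{-\lambda x}$.

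\begin{theo}\label{thrate}
(i) (Upper bound) For every compact $K\subset\Theta_*$ the estimator \eqref{pilot} with $k=\lceil\beta\rceil$ satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in K,\ g\in\mathcal G(d,\beta,M)}\PP_{\theta,g}\big(n^{\min\{\beta,1/\alpha\}}|\widetilde d_k-d|>t\big)=0 .
\]
(ii) (Lower bound) Let $\theta\in\Theta_*$ and
\[
\rho=\begin{cases}1/\alpha&\text{if }\beta\geq1/\alpha,\\ \beta&\text{if }1/2<\beta<\min\{1,1/\alpha\},\\ \beta(H+1/\alpha)/(H+\beta)&\text{otherwise.}\end{cases}
\]
There is $c>0$ such that, for every neighbourhood $\mathcal U$ of $\theta$,
\[
\liminf_{n\to\infty}\ \inf_{\bar d_n}\ \sup_{\theta'\in\mathcal U,\ \alpha'=\alpha,\ g\in\mathcal G(d',\beta,M)}\PP_{\theta',g}\big(|\bar d_n-d'|\geq cn^{-\rho}\big)>0 .
\]
\end{theo}

Since $\rho<1/\alpha$ whenever $\beta<1/\alpha$, the parametric rate is attainable if and only if $\beta\geq1/\alpha$. The two bounds match in the first two cases. The second case reflects an aliasing effect. A periodic deformation of the kernel can give it a different exponent while leaving the sampled jump profiles almost unchanged. Only the frequencies of the profiles are altered, and these cannot be learned faster than $\sqrt n$.

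We call a sequence of models $(\theta_n,g_n)$ \emph{admissible} if $\theta_n\to\theta\in\Theta$ and \eqref{adm} holds, with $d_n$ in place of $d$, for fixed $M$ and $b$. We call it \emph{regular} if one can take $b>1/\alpha$.

\begin{theo}\label{thadapt}
Let $\theta\in\Theta_*$. Theorem \ref{thest}(i) holds, with the same estimator and the same limit $T$, along every regular sequence with $|\theta_n-\theta|\leq n^{-1/4}$. If $\alpha>1$ and $\beta>1/\alpha$, then \eqref{minimax} and Theorem \ref{thest}(ii) remain true when the suprema are also taken over $g\in\mathcal G(d',\beta,M)$.
\end{theo}

\begin{rem}
Some questions are not settled here. The bounds of Theorem \ref{thrate} do not match for $\beta\leq1/2$ or for $1\leq\beta<1/\alpha$. We do not determine the minimax constant at $d=0$, nor over $\mathcal G(d,\beta,M)$ when $\alpha\leq1$ or $\beta\leq1/\alpha$. The sequence $m_n$ comes from a diagonal argument and is not explicit. However, by Proposition \ref{propm} every fixed $m\geq2$ already gives the rate $n^{1/\alpha}$ and exact asymptotic coverage, with a limit law that tends to that of $T$ as $m\to\infty$. \qed
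\end{rem}

\section{Proofs}\label{sec5}

The letter $C$ stands for constants that do not depend on $n$. We write $\LL(\cdot)$ for a law, $\|\cdot\|_\tv$ for the total variation norm, $\e_l$ for the unit sequences, and $d_\pm=\max\{\pm d,0\}$. We drop the index $d$ from $\h_{d,v}$, $p_{d,v}$ and $\gamma_{d,v}$ when it belongs to the fixed parameter $\theta\in\Theta$.

\subsection{Preliminaries}

\subsubsection{A norm for shifts}

Choose $\kappa\in(0,1/2)$ so small that $\alpha(d-\kappa)>-1$ and that $\omega:=d+\kappa$ satisfies
\[
\omega<1-1/\alpha,\qquad\omega<0\ \text{ if }d<0,\qquad\omega<-1/2\ \text{ if }d<-1/2 .
\]
In particular $d_++\kappa<1/2$. Let $\BB$ be the Banach space of sequences that vanish for $l<0$ and have finite norm
\[
|y|_*=\sup_{l\geq0}\big\{(1+l)^{1-\omega}|y(l)|+(1+l)^{-\omega}|(Sy)(l)|\big\},\qquad(Sy)(l):=\sum_{i\leq l}y(i).
\]
The map $(d',v)\mapsto\h_{d',v}$ is continuously differentiable from $\{|d'-d|<\kappa/2\}\times(0,1)$ into $\BB$, because its derivatives up to order two are locally bounded in $|\cdot|_*$. On this set
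\begin{equation}\label{wbar}
|\dot\h_{d',v}|_*\leq C\bar w(v),\qquad\bar w(v):=1+v^{d-\kappa},\qquad\int_0^1\bar w(v)^\alpha dv<\infty .
\end{equation}

Let $q=(q(l))_{l\geq0}$ be the convolution inverse of $\h_1:=(h_d(l+1))_{l\geq0}$, a sequence that starts with $1$. Call $y$ \emph{one-sided} if $y(l)=0$ for all sufficiently negative $l$, and put $\|y\|=\|q*y\|_{\ell^2}$ for such $y$. This norm is invariant under $\tau_c$. For arbitrary $y$ we set
\[
\|y\|_n=\inf\{\|y'\|:\ y'\text{ one-sided},\ y'=y\text{ on }\{1,\dots,n\}\}.
\]

\begin{lem}\label{lemnorm}
(i) $\|y\|\leq C|y|_*$ for $y\in\BB$.

\noindent(ii) There are $v_0\in(1/2,1)$ and $\vartheta_l\geq0$ with $\sum_{l\geq0}\vartheta_l\leq1/2$ such that $|(q*\h_v-\e_0)(l)|\leq\vartheta_l$ for all $v\in(v_0,1)$ and $l\geq0$.

\noindent(iii) $\|y\|_n\leq Cn^{1/2+d_-}\max_{1\leq i\leq n}|y(i)|$.
\end{lem}

\begin{proof}
We identify sequences with their generating functions on $|z|<1$. Kaluza's theorem \cite{K} says that the reciprocal of a power series with positive log-convex coefficients and constant term $1$ has the form $1-\sum_{l\geq1}a_lz^l$ with $a_l\geq0$. If the series converges on $|z|<1$, then $\sum a_l\leq1$, so the reciprocal has $\ell^1$-norm at most $2$.

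For $d>0$ the sequence $h_d(l+1)=d\int_0^1(l+t)^{d-1}dt$ is log-convex, and for $d=0$ we have $q=\e_0$. Thus $q\in\ell^1$ when $d\geq0$. For $d<0$ the theorem applies to $K(z)=\sum_{l\geq0}(l+1)^dz^l$. Thus $q*y=(1/K)*Sy$ with $1/K\in\ell^1$. In this case
\[
K(z)=\frac1{\Gamma(-d)}\int_0^\infty\frac{t^{-d-1}e^{-t}}{1-ze^{-t}}\,dt,\qquad\operatorname{Re}\frac1{1-ze^{-t}}\geq\frac{1-e^{-t}}{(|1-z|+t)^2}.
\]
Integration over $0<t<|1-z|$ gives $|K(z)|\geq|1-z|^{-1-d}/C$. Hence, for every $d$,
\begin{equation}\label{qz}
|q(z)|\leq C|1-z|^{-d_-}.
\end{equation}

(i) Let $|y|_*\leq1$. If $d\geq0$, then $y$ is bounded in $\ell^2$. If $d<-1/2$, then $Sy$ is bounded in $\ell^2$. In both cases we are done. If $-1/2\leq d<0$, we split the series $(Sy)(z)$ at $l=\lceil1/|1-z|\rceil$ and sum the tail by parts. As $-1<\omega<0$, this gives $|(Sy)(z)|\leq C|1-z|^{-1-\omega}$. Hence $|(q*y)(z)|\leq C|1-z|^{-\kappa}$, and Parseval's identity applies since $\kappa<1/2$.

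(ii) Uniformly in $v\in[1/2,1)$ we have $|\h'_v(l)|\leq C(1+l)^{d-2}$ and $|(S\h'_v)(l)|\leq C(1+l)^{d-1}$. Using the first bound for $d\geq0$ and the second for $d<0$, we get $\sum_l\sup_v|(q*\h'_v)(l)|<\infty$. It remains to integrate from $v$ to $1$.

(iii) We may take $y$ supported on $\{1,\dots,n\}$. It agrees there with $y'=\h_1*(1_{[1,n]}\cdot(q*y))$. Parseval's identity on the circle $|z|=1-1/(2n)$ and \eqref{qz} give $\|y'\|\leq Cn^{d_-}\|y\|_{\ell^2}$.
\end{proof}

\subsubsection{Bounds in total variation}

We use the classical conditionally Gaussian representation of symmetric stable processes; see \cite{ST}. By scaling, the jumps of $L$ can be generated as $(s,x)=(s,a\xi)$. Here the $(s,a)$ form a Poisson process on $\R\times(0,\infty)$ with intensity proportional to $ds\,a^{-1-\alpha}da$, and the marks $\xi$ are independent standard normal.

Jumps with $a\leq1$ and phase in $(v_0,1)$ are called \emph{control jumps}. Let $\eta$ be the collection of their pairs $(s,a)$, and let $Y^c$ be their contribution to $Y$. Given $\eta$, the sequence $Y^c$ is centred Gaussian. We write $|\cdot|_\eta$ for its Cameron--Martin norm and $\Sigma$ for the conditional covariance matrix of $(Y^c_1,\dots,Y_n^c)$.

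\begin{lem}\label{lemCM}
For one-sided $y$ we have $\E|y|_\eta^2\leq C\|y\|^2$. Consequently:

\noindent(i) $\Sigma$ is almost surely invertible and $\E|\Sigma^{-1/2}y|^2\leq C\|y\|_n^2$ for $y\in\R^n$.

\noindent(ii) If $\|y\|<\infty$ and $Y'$ is independent of the control jumps, then $\LL(Y^c+Y'+y)$ and $\LL(Y^c+Y')$ are equivalent. Their Hellinger and total variation distances are at most $C\|y\|$.
\end{lem}

\begin{proof}
Let $\Lambda_j=\sum a^2$ and $\bar\h_j=\Lambda_j^{-1}\sum a^2\h_v$, with sums over the control jumps in cell $j$. The Laplace exponent of $\Lambda_j$ grows like $t^{\alpha/2}$, so $\E[1/\Lambda_j]<\infty$.

Take a one-sided sequence $(b_j)$ and add $ab_j/\Lambda_j$ to the mark of each control jump in cell $j$. This shift of the marks has squared $\ell^2$-norm $\sum_jb_j^2/\Lambda_j$. It moves $Y^c$ by $\sum_jb_j\tau_j\bar\h_j$. The latter equals $y$ if and only if $(\mathrm{Id}+D)b=q*y$, where $D$ is the lower triangular matrix with entries $D_{ij}=(q*\bar\h_j-\e_0)(i-j)$.

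By Lemma \ref{lemnorm}(ii), $|D_{ij}|\leq\vartheta_{i-j}$. The Neumann series thus gives a solution with $|b|\leq(\sum_{r\geq0}\vartheta^{*r})*|q*y|$ entrywise. This bound is deterministic and has $\ell^2$-norm at most $2\|y\|$, which proves the first claim.

Part (i) follows by restriction to $n$ coordinates, since $\|y\|_n<\infty$ for all $y\in\R^n$. Part (ii) follows from the Cameron--Martin theorem, conditionally on $\eta$ and $Y'$.
\end{proof}

In the next lemma $Y'$ and $Y''$ are $\R^n$-valued sums over jumps, understood as limits in probability under symmetric truncation.

\begin{lem}\label{lemTV}
(i) Let $Y'=\sum x\,y_s$ and $Y''=\sum x\,c(s)y_s$ be sums over all jumps, where $y_s\in\R^n$ and $|c(s)-1|\leq\delta\leq1$. Then $\|\LL(Y')-\LL(Y'')\|_\tv\leq C\sqrt n\,\delta$.

\noindent(ii) Let $\mathcal S\subset\R^2$ be symmetric in $x$. Let $Y'=\sum x\,h_d(\cdot-s)$ and $Y''=\sum x\,(h_d(\cdot-s)+y_s)$ be sums over the control jumps and the other jumps $(s,x)\in\mathcal S$. Then $\|\LL(Y')-\LL(Y'')\|_\tv\leq C(I_1+I_2)^{1/2}$, where
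\[
I_1=\int_{\mathcal S}\min\{1,x^2\|y_s\|_n^2\}\,ds\,\nu(dx),\qquad I_2=\int_{\{\text{phase of }s>v_0\}}\|y_s\|_n^2\,ds .
\]
\end{lem}

\begin{proof}
The formula for the Gaussian relative entropy and Pinsker's inequality give
\begin{equation}\label{gauss}
\|\mathcal N(0,V)-\mathcal N(0,V')\|_\tv\leq C\|V^{-1/2}V'V^{-1/2}-\mathrm{Id}\|_{\mathrm{HS}} .
\end{equation}

(i) Given all pairs $(s,a)$, the two covariance matrices satisfy $(1-\delta)^2V\leq V'\leq(1+\delta)^2V$. Apply \eqref{gauss} on the range of $V$.

(ii) We first compare the control parts. Given $\eta$, their covariances are $\Sigma=UU^*$ and $(U+U')(U+U')^*$, where $U$ has columns $a\,h_d(\cdot-s)$ and $U'$ has columns $a\,y_s$. Put $r=\|\Sigma^{-1/2}U'\|_{\mathrm{HS}}$. As $\Sigma^{-1/2}U$ has operator norm one, the Hilbert--Schmidt norm in \eqref{gauss} is at most $2r+r^2$. The conditional distance is therefore at most $Cr$. Adding a point to $\eta$ increases $\Sigma$. Hence the Mecke formula and Lemma \ref{lemCM}(i) give
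\[
\E[r^2]=\E\sum a^2|\Sigma^{-1/2}y_s|^2\leq CI_2 .
\]

It remains to remove the sum $D=\sum x\,y_s$ over the other jumps, which are independent of the control jumps. Conditioning on them and on $\eta$, we see that this costs at most $C\,\E\min\{1,|\Sigma^{-1/2}D|\}$. A jump with $|x|\|y_s\|_n>1$ occurs with probability at most $I_1$. The sum $D'$ over the remaining jumps is centred, so $\E|\Sigma^{-1/2}D'|^2\leq CI_1$ by Lemma \ref{lemCM}(i).
\end{proof}

\subsubsection{The largest jumps}

Consider an admissible sequence $(\theta_n,g_n)$ with limit $\theta$, and let $H_n=d_n+1/\alpha_n$. After multiplication by $n^{H_n}$ the observed increments have the law of
\[
Y_i=\int_\R k_n(i-s)\,dL_s,\qquad k_n(y)=G_n(y)-G_n(y-1),\qquad G_n(y)=y_+^{d_n}f_n(y/n).
\]
The choice $f_n\equiv1$ covers \eqref{lfsm} at both frequencies.

Let $w_n(v)=\sup_l|k_n(l+v)|$. We denote the cells, phases and sizes of the jumps in the cells $1,\dots,n$ by $c_j$, $v_j$ and $n^{1/\alpha_n}x_j$, ordered by decreasing $|x_j|w_n(v_j)$. By scaling, the $(v_j,x_j)$ form a Poisson process with intensity $dv\,\nu_n(dx)$, where $\nu_n$ is the L\'evy measure under $\theta_n$. The $c_j$ are independent and uniform on $\{1,\dots,n\}$. Given $\varepsilon>0$, such a jump is called \emph{big} if $|x_j|w_n(v_j)>\varepsilon$. Let $N$ be the number of big jumps, and let $Y^\varepsilon$ be $Y$ without them. The next lemma adapts the point process picture of \cite{DR}.

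\begin{lem}\label{lembig}
The following holds along every admissible sequence, with convergence of random sequences understood in finite dimensional distributions.

\noindent(i) The empirical law of $Y_1,\dots,Y_n$ converges weakly, in probability, to the one-dimensional marginal of $\mu$.

\noindent(ii) If the mutual distances of finitely many deterministic integers $l_j=l_j(n)$ tend to infinity, the sequences $\tau_{-l_j}Y^\varepsilon$ converge jointly to independent sequences with law $\mu$.

\noindent(iii) Let $B^n_j=\tau_{-c_j}Y-n^{1/\alpha_n}x_jk_n(\cdot+v_j)$. Then $(v_j,x_j,B_j^n)_{j\leq m}$ converges in law to the variables $(v_j,x_j,B_j)_{j\leq m}$ of Section \ref{sec2}.

\noindent(iv) $n^{-1/\alpha_n}\max_{1\leq i\leq n}|Y_i|-|x_1|w_n(v_1)\to0$ in probability, and $\PP(\widehat c_j=c_j)\to1$ for each $j$.
\end{lem}

\begin{proof}
By \eqref{adm} we have $k_n\to h_d$ off the integers, and
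\begin{equation}\label{kn}
|k_n(y)|\leq C\big(y^{d_n}+(y-1)_+^{d_n}\big)\ \text{ on }(0,2],\qquad|k_n(y)|\leq Cy^{d_n-1}\ \text{ on }(2,\infty).
\end{equation}
Hence $k_n(\cdot+v)\to\h_v$ uniformly on $\Z$, $w_n\to w$, and $w_n(v)\leq C(1+v^{d_n})$. By dominated convergence, the finite dimensional laws of $Y$ converge to those of $\mu$. Also $\limsup_n\int_K^\infty|k_n|^{\alpha_n}\to0$ as $K\to\infty$. Truncating the kernel at $K$ thus approximates the $Y_i$ in probability, uniformly in $i$ and large $n$, by a $K$-dependent sequence. This proves (i), and it proves (ii) for $Y$ in place of $Y^\varepsilon$.

The intensity of the big pairs $(v_j,x_j)$ is finite and converges in total variation, by Scheff\'e's lemma. We may therefore assume that these pairs do not depend on $n$, and that $c_j=\lceil nt_j\rceil$ with independent uniform $t_j$. At a distance of order $n$ from its cell, a big jump contributes $O(n^{H_n-1})\to0$. This gives (ii). Since $Y^\varepsilon$ is independent of the big jumps, it also gives (iii) on the event $\{N\geq m\}$, whose probability tends to one as $\varepsilon\to0$.

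For (iv), note that $\int_{-\infty}^0\sup_{i\geq1}|k_n(i-s)|^{\alpha_n}ds\leq C$ by \eqref{kn}. So the jumps at times $s<0$ that contribute more than $\varepsilon n^{1/\alpha_n}$ to some $Y_i$, $i\geq1$, have expected number $O(1/n)$. We discard them. Then no jump contributes more than $\varepsilon n^{1/\alpha_n}$ to $Y^\varepsilon_i$, $1\leq i\leq n$, and therefore $\E[(Y_i^\varepsilon)^2]\leq C(\varepsilon n^{1/\alpha_n})^{2-\alpha_n}$. It follows that
\[
\limsup_{n\to\infty}\PP\Big(\max_{1\leq i\leq n}|Y_i^\varepsilon|>rn^{1/\alpha_n}\Big)\leq C\varepsilon^{2-\alpha}r^{-2},
\]
with $C$ independent of $\varepsilon$ and $r$. Take $r=\varepsilon^{(2-\alpha)/4}$. Outside this event and for large $n$, the value $n^{-1/\alpha_n}Y_i$ is within $2r$ of $x_jh_d(i-c_j+v_j)$ if $|i-c_j|\leq2\sqrt n$ for some $j\leq N$. For all other $i$ it is within $2r$ of zero.

The numbers $|x_j|w(v_j)$ are almost surely distinct. Letting $\varepsilon\to0$, we obtain the first claim and $\PP(i_j\in\{c_j,c_j+1\})\to1$. By (iii), $Y_{c_j-1}=O_\PP(1)$, while $|Y_{c_j}|$ is of exact order $n^{1/\alpha_n}$. Hence Step 1 selects $c_j$ in both cases.
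\end{proof}

\begin{lem}\label{lemlin}
Consider a regular sequence with limit in $\Theta_*$. Let $d_n^*$ be random with $t_n:=n^{1/\alpha_n}(d_n-d_n^*)=O_\PP(1)$, and compute $\widehat X_j,\widehat v_j,R_j$ with $d^*_n$ in place of $\widetilde d$. Then $\widehat v_j-v_j$ and $n^{-1/\alpha_n}\widehat X_j-x_j$ are $O_\PP(n^{-1/\alpha_n})$, and on $|l|\leq m$
\[
R_j=p_{v_j}B_j^n+t_nx_j\gamma_{v_j}+o_\PP(1).
\]
\end{lem}

\begin{proof}
Regularity and Lemma \ref{lembig} give $W_j=n^{1/\alpha_n}x_j\h_{d_n,v_j}+B^n_j+o_\PP(1)$. The map $(x,v)\mapsto(xv^{d'},x(1+v)^{d'})$, $x\neq0$, has an inverse that is jointly smooth in its argument and in $d'\neq0$. This proves the first claim. A Taylor expansion now shows that $R_j$ equals $B^n_j+t_nx_j\dot\h_{v_j}+o_\PP(1)$ plus a linear combination of $\h_{v_j}$ and $\h'_{v_j}$. Apply $p_{v_j}$, which leaves $R_j$ unchanged because $R_j(0)=R_j(1)=0$.
\end{proof}

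\subsection{Proof of Theorem \ref{thlim}}

Put $d_n=d+un^{-1/\alpha}$. After multiplication by $n^H$, high frequency data under $d_n$ are low frequency data times $n^{d-d_n}=1+o(n^{-1/2})$. By Lemma \ref{lemTV}(i) it suffices to treat the low frequency case. We fix a finite set $I\subset\R$ and weights $\lambda_u$.

\subsubsection{The limit experiment and the upper bound}

Let $\HH(v,x)$ be the Hellinger transform of the laws $\LL(p_vY+ux\gamma_v)$, $u\in I$. If $d=0$, these laws are first averaged over $v$. By (H1), (H2) and the Laplace functional of the Poisson process,
\begin{equation}\label{HQ}
\HH(Q_u)=\E\prod_{j\geq1}\HH(v_j,x_j)=\exp\Big(-\int(1-\HH(v,x))\,dv\,\nu(dx)\Big).
\end{equation}
By Lemma \ref{lemCM}(ii), Lemma \ref{lemnorm}(i) and \eqref{wbar}, the laws for $u$ and $u'$ are equivalent. Their squared Hellinger distance is at most $C\min\{1,(u-u')^2x^2\bar w(v)^2\}$, averaged over $v$ if $d=0$. This bound is integrable. Kakutani's theorem, applied conditionally on the observed Poisson points, shows that $Q_u$ and $Q_{u'}$ are equivalent.

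If $d\neq0$, the affinity of the two laws depends only on $v$ and $(u-u')x$. It is less than one for $u\neq u'$ because $\gamma_v\neq0$. Thus \eqref{aff} follows from \eqref{HQ} and the scaling of $\nu$.

If $d\neq0$, consider the statistics $(\widehat v_j,n^{-1/\alpha}\widehat X_j,R_j)_{j\leq m}$ of Lemma \ref{lemlin} with $d_n^*=d$. If $d=0$, consider $(n^{-1/\alpha}W_j(0),p_{0,v}W_j)_{j\leq m}$. By Lemmas \ref{lembig} and \ref{lemlin}, their laws under $P_{n,u}$ converge weakly to the marginal of $Q_u$ on $j\leq m$, $|l|\leq m$. Using (H1) and (H2) and letting $m\to\infty$, we obtain
\begin{equation}\label{upper}
\limsup_{n\to\infty}\HH(P_{n,u})\leq\HH(Q_u).
\end{equation}
The rest of the proof establishes the reverse inequality. From here on, big jumps are defined with the weight $w$ of the fixed parameter $d$, for all $u$.

\subsubsection{The other jumps carry no information}

Let $Y^{\varepsilon,u}$ be the sum over all jumps that are not big, taken with the kernel $h_{d_n}$. Thus $Y^{\varepsilon,0}=Y^\varepsilon$. We claim that, on the coordinates $1,\dots,n$,
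\begin{equation}\label{small}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\|\LL(Y^{\varepsilon,u})-\LL(Y^\varepsilon)\|_\tv=0 .
\end{equation}
By Chebyshev's inequality the expected number of big control jumps is $O(n^{1-2/\alpha})\to0$. Up to an error $o(1)$ we may thus apply Lemmas \ref{lemCM}(ii) and \ref{lemTV}(ii) to $Y^\varepsilon$.

We take $y_s=(h_{d_n}-h_d)(\cdot-s)$. Then $\|y_s\|_n\leq Cn^{-1/\alpha}\bar w(v)$ by \eqref{wbar}, and $\|y_s\|_n=0$ for $s>n$. After rescaling $x$, the times $0<s<n$ contribute to $I_1$ at most
\[
\int_{\{|x|w(v)\leq\varepsilon\}}\min\{1,Cx^2\bar w(v)^2\}\,dv\,\nu(dx).
\]
This tends to zero with $\varepsilon$, by dominated convergence.

The times $s<0$ contribute $C\int_{-\infty}^0\|y_s\|_n^\alpha ds$. For $s\leq-2$, Lemma \ref{lemnorm}(iii) gives $\|y_s\|_n\leq Cn^{-1/\alpha}n^{1/2+d_-}|s|^{\omega-1}$. Splitting at $s=-rn$ and using $\alpha(1-\omega)>1$, we get
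\[
\int_{-\infty}^0\|y_s\|_n^\alpha ds\leq C(r+n^{-1})+C_r\,n^{\alpha(d_++\kappa-1/2)}.
\]
Since $r>0$ is arbitrary, this integral tends to zero. Finally $I_2\leq Cn^{-(2-\alpha)/\alpha}\int\|y_s\|^\alpha_nds\to0$. This proves \eqref{small}.

\subsubsection{Distant shifts factorise}

\begin{lem}\label{lemfac}
Let $c_1<\dots<c_N$ be deterministic integers whose distances tend to infinity with $n$. For each $u\in I$ let $\Xi_{1,u},\dots,\Xi_{N,u}$ be independent random sequences with values in $\BB$. Assume that they are independent of $L$ and do not depend on $n$, and put $\Xi_u=\sum_j\tau_{c_j}\Xi_{j,u}$. Then, on $\R^\Z$,
\[
\HH\big(\LL(Y^\varepsilon+\Xi_u)\big)\to\prod_{j=1}^N\HH\big(\LL(Y+\Xi_{j,u})\big).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lemCM}(ii), $\LL(Y+\Xi_{j,u})$ has a $\mu$-density $D_{j,u}$. Fix $\delta>0$. Successively in $j$, choose bounded continuous functions $F_{j,u}\geq0$ of finitely many coordinates with
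\[
\|D_{j,u}-F_{j,u}\|_{L^1(\mu)}\leq\delta\prod_{i<j}(1+\|F_{i,u}\|_\infty)^{-1}.
\]
Put $\Phi_{j,u}=\prod_{i\leq j}F_{i,u}\circ\tau_{-c_i}$. For large $n$ the function $\Phi_{j-1,u}$ depends only on coordinates below $c_j$, where $\tau_{c_j}\Xi_{j,u}$ vanishes. By stationarity, the convolution of $\Phi_{j-1,u}\mu$ with $\LL(\tau_{c_j}\Xi_{j,u})$ is therefore $\Phi_{j-1,u}\cdot(D_{j,u}\circ\tau_{-c_j})\mu$. This measure is within $\delta$ of $\Phi_{j,u}\mu$. By induction,
\begin{equation}\label{fac}
\|\LL(Y+\Xi_u)-\Phi_{N,u}\,\mu\|_\tv\leq N\delta .
\end{equation}

We now transfer \eqref{fac} to $Y^\varepsilon$. Let $\Omega_0$ be the event that $L$ has no big jump. Its probability $\pi_0>0$ does not depend on $n$, and $\LL(Y\mid\Omega_0)=\LL(Y^\varepsilon)$. Let $E_n=\{y:\max_{1\leq i\leq n}|y(i)|\leq\varepsilon n^{1/\alpha}\}$. We have $\|\Xi_u\|_{\ell^\infty}=O_\PP(1)$, and $|x_1|w(v_1)$ has a fixed continuous law. By Lemma \ref{lembig}(iv), the events $\{Y\in E_n\}$ and $\{Y+\Xi_u\in E_n\}$ therefore differ from $\Omega_0$ by sets of vanishing probability. Restricting both measures in \eqref{fac} to $E_n$ gives
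\[
\limsup_{n\to\infty}\|\LL(Y^\varepsilon+\Xi_u)-\Phi_{N,u}\,\LL(Y^\varepsilon)\|_\tv\leq N\delta/\pi_0 .
\]
By Lemma \ref{lembig}(ii),
\[
\HH\big(\Phi_{N,u}\LL(Y^\varepsilon)\big)=\E\prod_j\prod_uF_{j,u}(\tau_{-c_j}Y^\varepsilon)^{\lambda_u}\to\prod_j\HH(F_{j,u}\,\mu).
\]
It remains to let $\delta\to0$.
\end{proof}

\subsubsection{The lower bound}

By \eqref{small}, up to an error that vanishes as $n\to\infty$ and then $\varepsilon\to0$, the measure $P_{n,u}$ is the law of the first $n$ coordinates of
\begin{equation}\label{model}
Y^\varepsilon+\sum_{j\leq N}n^{1/\alpha}x_j\,\tau_{c_j}\h_{d_n,v_j}.
\end{equation}
Fix $K>0$ and let $U_j,U_j'$ be independent and uniform on $[-K,K]$. If $d=0$, take $U_j'=0$ instead. In \eqref{model} we replace
\[
(v_j,x_j)\quad\text{by}\quad\big(v_j+n^{-1/\alpha}U_j'/x_j,\ x_j+n^{-1/\alpha}U_j\big).
\]
For fixed $U_j,U'_j$ this map preserves the Lebesgue measure and tends to the identity locally uniformly on $\{x\neq0\}$. The unordered big pairs are independent with a fixed density. Approximating this density in $L^1$ by continuous functions with compact support, we see that the replacement changes the law by $o(1)$ in total variation. In particular, we may ignore the event that a new phase leaves $(0,1)$.

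Now we reveal $N$ and the unperturbed $(c_j,v_j,x_j)_{j\leq N}$, omitting the phases if $d=0$. This can only decrease $\HH$. After subtracting the known sequences $n^{1/\alpha}x_j\tau_{c_j}\h_{v_j}$, we observe $Y^\varepsilon+\sum_j\tau_{c_j}\Xi^n_{j,u}$. By differentiability in $\BB$, almost surely
\[
\Xi_{j,u}^n\to\Xi_{j,u}:=ux_j\dot\h_{v_j}+U_j\h_{v_j}+U_j'\h'_{v_j}\qquad\text{in }\BB .
\]
By Lemmas \ref{lemnorm}(i) and \ref{lemCM}(ii), replacing $\Xi^n_{j,u}$ by $\Xi_{j,u}$ costs $o(1)$ in total variation. We write $c_j=\lceil nt_j\rceil$ and apply (H1) and Lemma \ref{lemfac}, conditionally on the revealed variables. This gives
\[
\liminf_{n\to\infty}\HH(P_{n,u})\geq\E\prod_{j\leq N}\HH_K(v_j,x_j)-r(\varepsilon).
\]
Here $r(\varepsilon)$ does not depend on $K$ and tends to zero with $\varepsilon$. The quantity $\HH_K(v,x)$ is the transform of the laws of $Y+ux\dot\h_v+U_1\h_v+U_1'\h_v'$, averaged over $v$ if $d=0$.

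Such a sequence is equivalent to its image under $p_v$ together with its coefficients along $\h_v,\h'_v$ (along $\e_0$ if $d=0$). These coefficients are the uniform variables plus a random vector that does not depend on $K$. Dropping that vector changes the joint law by $o(1)$ in total variation as $K\to\infty$. Hence $\HH_K(v,x)\to\HH(v,x)$.

Letting $K\to\infty$ and then $\varepsilon\to0$, we obtain $\liminf_n\HH(P_{n,u})\geq\HH(Q_u)$ from \eqref{HQ}. Together with \eqref{upper} and (H3) this proves the theorem. \qed

\subsection{Convergence of the conditional laws}

By Theorem \ref{thlim}, the laws of $(u+\zeta,A)$ are mutually equivalent. Averaging over a standard normal $u$ shows that $\Pi$ is almost surely equivalent to $\Pi*\mathcal N(0,1)$, and thus to the Lebesgue measure.

Let $\Pi_m$ be the conditional law of $\zeta$ given $(v_j,x_j,A_j(l))$, $j\leq m$, $|l|\leq m$. By martingale convergence, $\Pi_m\to\Pi$ weakly, almost surely. Let $\zeta_n=n^{1/\alpha_n}(\widetilde d-d_n)$, and let $\Pi_{n,m}$ be the image of $\widehat\Pi_{n,m}$ under $t\mapsto n^{1/\alpha_n}t$.

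\begin{prop}\label{propm}
For fixed $m\geq2$ we have $(\zeta_n,\Pi_{n,m})\schw(\zeta,\Pi_m)$ along every regular sequence with limit in $\Theta_*$. The measure $\Pi_m$ has a positive density.
\end{prop}

\begin{proof}
By Lemma \ref{lembig}, along every admissible sequence and for fixed $l\geq0$,
\begin{equation}\label{logS}
\log|S_l|=\log|n^{1/\alpha_n}x_1|+d_n\log(l+v_1)+\log f_n\Big(\frac{l+v_1}n\Big)+O_\PP(n^{-1/\alpha_n}).
\end{equation}
For a regular sequence the third term is $o(n^{-1/\alpha_n})$. The smooth invertibility of \eqref{pilot} gives $\zeta_n=O_\PP(1)$, so Lemma \ref{lemlin} applies with $t_n=-\zeta_n$. Equation \eqref{pilot} with $k=1$ makes the fit of the first jump exact at $l=0,1,2$, that is, $R_1(2)=0$. Therefore
\[
\zeta_n=\frac{(p_{v_1}B_1^n)(2)}{x_1\gamma_{v_1}(2)}+o_\PP(1),\qquad
\big(\zeta_n,(\widehat v_j,n^{-1/\alpha_n}\widehat X_j,R_j)_{j\leq m}\big)\schw\big(\zeta,(v_j,x_j,A_j)_{j\leq m}\big),
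\]
with $A_j$ restricted to $|l|\leq m$. Moreover, $\widehat\theta\to\theta$ in probability by Lemma \ref{lembig}(i).

The functions $h_d(l-\cdot)$, $|l|\leq m$, are linearly independent, since their supports have different right endpoints. So the characteristic function of $(B_1(l))_{|l|\leq m}$ is continuous in $\theta$ and has an integrable bound, locally uniformly in $\theta$. By Fourier inversion, $\psi_{\theta,v}(z)$ is jointly continuous, and it is bounded in $z$ locally uniformly in $(\theta,v)$. It is positive, as the continuous density of a mixture of non-degenerate Gaussian laws.

The integral $\int\psi_{\theta,v}(z+t\gamma_{d,v})\,dt$ is, up to the factor $1/|\gamma_{d,v}(2)|$, the density of a further surjective linear image of this vector. It is thus jointly continuous as well. By the generalised dominated convergence theorem, the probability measure
\[
\Psi\big(\theta,(v_j,x_j,z_j)_{j\leq m}\big)(dt)\ \propto\ \prod_{j\leq m}\psi_{\theta,v_j}(z_j+tx_j\gamma_{d,v_j})\,dt
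\]
depends continuously on its arguments, for $\theta\in\Theta_*$ and $x_1\neq0$.

By \eqref{post}, $\Pi_{n,m}=\Psi(\widehat\theta,(\widehat v_j,n^{-1/\alpha_n}\widehat X_j,R_j)_j)$. The linear change of variables $p_{v_j}B_j=A_j+\zeta x_j\gamma_{v_j}$ shows that $\Pi_m=\Psi(\theta,(v_j,x_j,A_j)_j)$. The continuous mapping theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thbound}}

\emph{Lower bound.} We use the flat prior argument of \cite{GS}. By (H3), the lower limit of the minimax risk is at least the Bayes risk in $(Q_u)$ for any finitely supported prior. The loss is uniformly continuous, and so is $u\mapsto Q_u$ in total variation, by \eqref{aff}. Refining a grid, we may thus take a prior variable $U$ uniform on $[-c,c]$.

Every estimator in the limit experiment has the form $U+\zeta-t(U+\zeta,A)$, and its error is $\zeta-t(U+\zeta,A)$. The laws of $(U+\zeta,\zeta,A)$ and $(U,\zeta,A)$ differ by at most $\E\min\{2,|\zeta|/c\}$ in total variation. Moreover, $\E[\ell(\zeta-t(U,A))]\geq R_\theta(\ell)$, since $U$ is independent of $(\zeta,A)$. Now let $c\to\infty$.

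\emph{Upper bound.} For a probability measure $P$ on $\R$ put $r_P(t)=\int\ell(s-t)P(ds)$. Let $\Gamma_K(P)$ be the probability measure on $[-K,K]$ with density proportional to $\exp(-Kr_P(t))$. It depends continuously on $P$.

Consider the estimator $\widetilde d-n^{-1/\alpha}t$, where $t$ is drawn from $\Gamma_K$ applied to the image of $\widehat\Pi_{n,m}$ under multiplication by $n^{1/\alpha}$. Along any sequence $\theta_n\in\mathcal U_n$ we have $n^{1/\alpha_n-1/\alpha}\to1$. By Proposition \ref{propm} the risk converges to $\E\int r_{\Pi_m}\,d\Gamma_K(\Pi_m)$, and hence so does its supremum over $\mathcal U_n$. As $m\to\infty$, this tends to $\E\int r_\Pi\,d\Gamma_K(\Pi)$.

For $\delta>0$ we have $r_\Pi\leq\inf r_\Pi+\delta$ on some interval. So $\Gamma_K(\Pi)$ gives mass $O(Ke^{-K\delta})$ to $\{r_\Pi>\inf r_\Pi+2\delta\}$. By bounded convergence, the last expectation tends to $R_\theta(\ell)$ as $K\to\infty$. \qed

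\subsection{Proof of Theorems \ref{thest} and \ref{thadapt}}

\emph{Choice of $m_n$.} Let $\mathcal M_{n,m}(\theta',g)$ be the law of $(\zeta_n,\Pi_{n,m})$ in the model $(\theta',g)$, and let $\mathcal M_m(\theta)$ be the law of $(\zeta,\Pi_m)$. Proposition \ref{propm} holds along all sequences $\theta_n\to\theta$, which implies that $\mathcal M_m$ is continuous on $\Theta_*$.

Let $K_m\uparrow\Theta_*$ be compact sets. Let $\delta_{n,m}$ be the supremum of the Prokhorov distance between $\mathcal M_{n,m}(\theta',g)$ and $\mathcal M_m(\theta)$. It is taken over $\theta\in K_m$, $|\theta'-\theta|\leq n^{-1/4}$, and kernels with exponent $d'$ that satisfy \eqref{adm} with $M=m$ and $b=1/\alpha'+1/m$. By Proposition \ref{propm} and compactness, $\delta_{n,m}\to0$ for each $m$. We choose $m_n\to\infty$ so slowly that $\delta_{n,m_n}\to0$.

\emph{Limit law.} A regular sequence with $|\theta_n-\theta|\leq n^{-1/4}$ is covered by the supremum defining $\delta_{n,m_n}$ for all large $n$. Since $\Pi_m\to\Pi$, we obtain $(\zeta_n,\Pi_{n,m_n})\schw(\zeta,\Pi)$. Quantiles are continuous at measures with full support, and $\Pi((-\infty,\zeta])$ is uniform on $(0,1)$. As $n^{1/\alpha_n-1/\alpha}\to1$, this proves Theorem \ref{thest}(i) and the first claim of Theorem \ref{thadapt}.

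\emph{Efficiency.} The first identity in Theorem \ref{thest}(ii) follows from part (i). For the second, extend $t\mapsto\int\ell_b(s-t)\Pi(ds)$ by the value $b$ at $\pm\infty$. These functions are continuous on $[-\infty,\infty]$ and increase in $b$. So their minima increase to the minimum of the limit, which is attained at the median. Monotone convergence gives $R_\theta(\ell_b)\uparrow\E|T|$.

If $\alpha>1$ and $\beta>1/\alpha$, then $\min\{\beta,1\}>1/\alpha$. Every sequence with $\theta_n\to\theta$ and $g_n\in\mathcal G(d_n,\beta,M)$ is then regular, so the proofs of both upper bounds apply without change. The lower bound remains valid because the class contains \eqref{lfsm}. This proves Theorem \ref{thadapt}.

\emph{Tails.} In the limit experiment, $u+\zeta-\operatorname{median}(\Pi)$ is an estimator with error $T$. It yields a test of $u=0$ against $u=3r$ whose error probabilities sum to at most $2\PP(|T|>r)$. For any test this sum is at least half the squared affinity. Hence \eqref{aff} gives the lower bound.

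For the upper bound put $\zeta^{(j)}=(p_{v_j}B_j)(2)/(x_j\gamma_{v_j}(2))$. Each difference $\zeta^{(j)}-\zeta$ is a function of $A$. Given the Poisson points, the $\zeta^{(j)}$ are independent and symmetric stable, with scale at most $C/|x_j|$ when $v_j\in[1/4,3/4]$.

Keep those $j$ with $v_j\in[1/4,3/4]$ and $|x_j|>K/r$. Here $K$ does not depend on $r$ and is so large that each of them satisfies $|\zeta^{(j)}|>r$ with conditional probability at most $1/4$. Their number $N_r$ is Poisson with mean proportional to $r^\alpha$. Let $\zeta^*$ be the median of these $\zeta^{(j)}$, with $\zeta^*=\zeta$ if $N_r=0$. Hoeffding's inequality gives
\[
\PP(|\zeta^*|>r)\leq\E[e^{-N_r/8}]=e^{-c'r^\alpha}.
\]
The variable $t=\zeta-\zeta^*$ is a function of $A$. By Markov's inequality, $\Pi([t-r,t+r])>1/2$ outside an event of probability at most $2e^{-c'r^\alpha}$, and then the median of $\Pi$ is within $r$ of $t$. Thus $\PP(|T|>2r)\leq3e^{-c'r^\alpha}$. \qed

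\subsection{Proof of Theorem \ref{thrate}}

\subsubsection{The upper bound}

By compactness it suffices to consider $\theta_n\to\theta\in\Theta_*$ and $g_n\in\mathcal G(d_n,\beta,M)$. Such a sequence is admissible. On a fixed neighbourhood of $0$ we have $f_n\geq1/2$, so $\log f_n$ has bounded $\beta$-H\"older norm there. Its $k$th differences with step $1/n$ are therefore $O(n^{-\beta})$. Taking differences in \eqref{logS}, we get
\[
\Delta^k\log|S_l|=d_n\lambda_k(v_1+l)+O_\PP(n^{-\beta}+n^{-1/\alpha_n}),\qquad l=0,1.
\]
Part (i) follows from the smooth invertibility of \eqref{pilot}.

\subsubsection{A lower bound for all $\beta$}

For $\beta\geq1/\alpha$, part (ii) follows by testing $P_{n,0}$ against $P_{n,1}$, whose affinity has a positive limit.

Let $\beta<1/\alpha$. We compare \eqref{lfsm} with a model in the class whose memory parameter is $d+\delta$, $\delta>0$. If the two laws differ by at most $1$ in total variation norm, then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

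Put $t_n=n^{-(H+1/\alpha)/(H+\beta)}$ and $\delta=ct_n^\beta$. Note that $r:=nt_n\to0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We take the scale $\sigma t_n^{-\delta}$, which tends to $\sigma$, and the kernel
\[
\widetilde g(x)=x_+^{d+\delta}F(x/t_n),\qquad F(y)=y^{-\delta(1-\chi(y))}.
\]
We have $0<F\leq1$, and $yF'(y)$ and all derivatives of $F$ are $O(\delta)$ uniformly. Hence the derivatives of order $1\leq j<k$ and the $\beta$-H\"older seminorm of $F(\cdot/t_n)$ are at most $C\delta t_n^{-\beta}=Cc$. Also $|\widetilde g'(x)|\leq(|d|+C\delta)x^{d+\delta-1}$. So $\widetilde g\in\mathcal G(d+\delta,\beta,M)$ for small $c$ and large $n$.

Multiply the data by $n^H$. The alternative model then amounts to replacing $y^d$ by $y^d(y/r)^{\delta\chi(y/r)}$, at the original scale $\sigma$. The two functions differ only on $(0,2r)$, and there by at most $C\delta y^d|\log(y/r)|$. The profile $\h_v$ is thus changed by this difference at $y=v$ times $\e_0-\e_1\in\BB$. Only the cells $0,\dots,n$ affect the observations in this way. In Lemma \ref{lemTV}(ii), with $\mathcal S=\R^2$, we get $I_2=0$ and
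\[
I_1\leq Cn\delta^\alpha r^{1+\alpha d}=Cc^\alpha n^{1+\alpha H}t_n^{\alpha(H+\beta)}=Cc^\alpha .
\]
For small $c$ this proves part (ii) with $\rho=\beta(H+1/\alpha)/(H+\beta)$.

\subsubsection{The sharp lower bound for $1/2<\beta<\min\{1,1/\alpha\}$}

Put $\delta=cn^{-\beta}$ and $r=n^{-2/(\alpha H)}$. We define an increasing bijection $\phi$ of $[0,\infty)$ by
\[
\phi(v)=v\max\{v,r\}^{\delta/d}\quad\text{for }v\in[0,1],\qquad\phi(y+1)=\phi(y)+1 .
\]
Since $\delta\log n\to0$, we have for almost every $v\in(0,1)$
\begin{equation}\label{phi}
|\phi'(v)-1|\leq C\delta\big(1+|\log\max\{v,r\}|\big)\leq C\delta\log n .
\end{equation}
We keep $\sigma$ and take $\widetilde g(x)=n^{-d-\delta}\widetilde G(nx)$, where
\[
\widetilde G(y)=y^{d+\delta}\quad\text{for }0<y\leq1,\qquad\widetilde G(y)=\phi(y)^d\quad\text{for }y\geq1 .
\]

\emph{Membership in the class.} We have $\widetilde g(x)=x^{d+\delta}F(nx)$, with $F=1$ on $[0,1]$ and
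\[
\log F(y)=-\delta\log y+d\log\Big(1+\frac{\phi(y)-y}y\Big),\qquad y\geq1 .
\]
The logarithm lies in every $L^p(0,1)$, and $\beta<1$. So \eqref{phi} and H\"older's inequality show that the periodic function $\phi(y)-y$ is bounded by $C\delta$ and has $\beta$-H\"older seminorm at most $C\delta$. Hence $\log F$ has seminorm at most $C\delta$ on $[0,\infty)$, and $F\leq1+C\delta$. Therefore $F(n\,\cdot)$ has seminorm at most $Cc$. Moreover, \eqref{phi} and $\delta>0$ give $|\widetilde G'(y)|\leq(|d|+o(1))y^{d+\delta-1}$. Thus $\widetilde g\in\mathcal G(d+\delta,\beta,M)$ for small $c$ and large $n$.

\emph{Comparison of the laws.} Multiply the data by $n^H$. In the alternative model, a jump of size $x$ and phase $v$ has the profile
\[
xn^{-\delta}\big(\h_{\phi(v)}+D(v)(\e_0-\e_1)\big),\qquad D(v)=v^d(v^\delta-r^\delta)1_{\{v<r\}} .
\]
The map $(v,x)\mapsto(v',x')=(\phi(v),\phi'(v)^{1/\alpha}x)$ preserves the intensity $dv\,\nu(dx)$. We may therefore regard the $(v',x')$ as the jumps of $L$. In these variables the profile is
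\[
x'\,n^{-\delta}\phi'(v)^{-1/\alpha}\big(\h_{v'}+D(v)(\e_0-\e_1)\big).
\]
By \eqref{phi}, the factor $n^{-\delta}\phi'(v)^{-1/\alpha}$ is $1+O(\delta\log n)$. Lemma \ref{lemTV}(i) removes it at a cost $C\sqrt n\,\delta\log n$, which tends to zero since $\beta>1/2$. Lemma \ref{lemTV}(ii) then removes the term containing $D$, because $I_2=0$ and
\[
I_1\leq Cn\int_0^rv^{\alpha d}dv\leq Cnr^{\alpha H}\to0 .
\]
What remains is the law of the increments of \eqref{lfsm}. The distance between the two models thus tends to zero, while their memory parameters differ by $cn^{-\beta}$. \qed

\end{document}
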